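# Convex optimization for provably efficient learning of arbitrary POMDPs from resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a stand-alone model of a partially observable Markov decision process (POMDP) from a black-box simulator that can be reset to situations it has already visited. The model must be accurate under history-dependent policies that the learner does not know. Without nondegeneracy assumptions, polynomial-time algorithms were known when the system is deterministic, when probabilities can be queried exactly, or when there are no actions. We give one for every POMDP with $d$ states, and more generally for every controlled process of rank $d$. Each prediction is obtained by rounding the solution of a linear program that penalizes violated flow constraints. Against any adaptive sequence of policies, with probability $1-\delta$, the learner revises its model at most $3d$ times and its total variation errors sum to $O(d+\log(1/\delta))$. This extends Angluin's theorem on learning automata from queries and counterexamples to stochastic systems observed through samples. It also gives polynomial-time imitation of any stochastic finite-memory expert that can be queried, in an arbitrary unknown environment. The linear dependence on $d$ is necessary.

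## 1 Introduction

Model learning in a POMDP asks for a program that reproduces the input–output behavior of a system whose state is hidden. The system may be a device under test, a conversational model or an expert to be imitated. The learner can experiment with it for a while, and afterwards the program must work alone. Its inputs then come from a user or an environment that reacts to earlier outputs, so accuracy under random inputs is not enough.

Learning from trajectories alone is believed to be intractable. Even without actions, it is as hard as learning noisy parities [18]. Spectral methods avoid this obstacle through rank and conditioning assumptions [7, 11, 19]. Under observability assumptions, likelihood methods are sample efficient but require nonconvex optimization [17], and the oracle-free algorithm of [10] takes quasi-polynomial time.

Queries can replace such assumptions. Angluin's $L^*$ algorithm learns every deterministic automaton with $d$ states from experiments and at most $d$ counterexamples [2]. Its extension to weighted automata [5, 6] covers POMDPs, but needs the exact probability of each queried sequence. Sample-based variants exist for predictive state representations [12] and for systems whose state is determined by the history [21]. They give no polynomial guarantee for general POMDPs. The basic difficulty is that a prediction multiplies many estimated matrices, which can amplify sampling error exponentially.

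For systems without actions, this difficulty has been overcome. Kakade, Krishnamurthy, Mahajan and Zhang [13] learned hidden Markov models from conditional samples under a fidelity condition, and Liu and Moitra [16] removed the condition. These results do not cover controlled systems. Under a history-dependent policy, the law of the trajectory can have exponential rank. Uniformly random actions preserve the rank, but transferring accuracy to another policy can cost a factor exponential in the horizon. Moreover, the relative entropy projection of [16] weights future sequences by their probabilities, and these now depend on an unknown policy. Whether arbitrary POMDPs can be learned efficiently from resets has therefore remained open.

We answer this question using an idea from apprenticeship learning. Kamoutsi, Banjac and Lygeros [14], building on [1], search for an occupancy measure in the span of a few features. They penalize the $\ell_1$-violation of the flow constraints, inspect only sampled constraints, and normalize the positive part of the solution. Their key lemma bounds the rounding error by the total violation. We apply this scheme to the tree of action–observation histories. The features and the inspected constraints both come from trajectories on which an earlier model failed.

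The closest technical precedent is the work of Golowich, Liu and Shetty [9] on language models of low logit rank. They also fit all coefficient vectors along a sequence by one linear program, and select futures by an elliptical potential argument. Their matrices contain bounded logits, and their guarantee holds under the model's own distribution. Our matrices contain exponentially small probabilities, and an adversary chooses the actions. Three ingredients address this.

1. Under every policy, a typical trajectory supplies the right scale for each of its subwords, simultaneously for all starting states.
2. The program can take its scales from its own earlier predictions, because errors of scale cancel in the rounding.
3. A joint potential for features and constraints limits the number of revisions to $3d$, with no logarithmic factor.

As far as we know, this is the first polynomial-time algorithm that learns arbitrary POMDPs, for arbitrary policies, from sampled answers. The polynomial has large degree, which we have not optimized. The output is an efficient predictor and need not be a POMDP with few states. We make no claim about planning.

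**Notation.** Words are concatenated by juxtaposition, and $\varnothing$ is the empty word. We write $z_{s:t}=z_s\cdots z_t$, which is empty if $s>t$. The positive part of a vector is $[u]_+$. For a positive definite matrix $\Gamma$, let $\|\xi\|_\Gamma=(\xi^\top\Gamma\xi)^{1/2}$. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Preliminaries

A *system* is a tuple $(\mathcal X,\mathcal A,\mathcal O,P,x_0)$. The state space $\mathcal X$ is finite or countable, the sets of actions $\mathcal A$ and observations $\mathcal O$ are finite, and $x_0$ is the initial state. If action $a$ is taken in state $x$, the system moves to $x'$ and emits $o$ with probability $P(x',o\mid x,a)$.

Let $\mathcal Z=\mathcal A\times\mathcal O$. For a word $f\in\mathcal Z^*$, let $p_x(f)$ be the probability that playing the actions of $f$ from state $x$ produces the observations of $f$. Put
$$p=p_{x_0},\qquad p(o\mid h,a)=\frac{p(h\,(a,o))}{p(h)},\qquad \bar p(f)=\sup_{x}p_x(f).$$
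The Markov property gives $\bar p(ff')\le\bar p(f)\bar p(f')$, and clearly $\bar p\le1$.

The *rank* of the system is the dimension of the span of the functions $p_x$ (compare [20]). A POMDP with $d$ states has rank at most $d$. A random initial state does not increase the rank. A time-varying POMDP with $S$ states and horizon $H$ has rank at most $SH+1$, once an absorbing state is appended.

Every system has a *history version*, whose state is the word observed so far. It has the same function $p$. Its rank is no larger, because the law of the future given a history is a mixture of the $p_x$.

Fix a horizon $H$. A *policy* $\pi$ assigns a distribution over actions to every history $h\in\mathcal Z^*$. Together with the system, it induces a law $\mathbf P^\pi$ on trajectories in $\mathcal Z^H$. A *model* $q$ is a program that returns a distribution $q(\cdot\mid h,a)$ on $\mathcal O$ for every action $a$ and history $h$ shorter than $H$, without access to the system. It induces a law $\mathbf Q^\pi$ in the same way. Its error under $\pi$ is
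$$\Delta(q,\pi)=\mathrm{TV}(\mathbf P^\pi,\mathbf Q^\pi).$$

The analysis uses the following form of a barycentric spanner [3]. The algorithm never computes it.

**Lemma 1.** *If the rank is at most $d$, there are states $x^1,\dots,x^d$ and a map $b:\mathcal Z^*\to\mathbb R^d$ such that, with $v(f)=(p_{x^i}(f))_{i\le d}$, all words $g,f$ satisfy*
$$p(gf)=\langle b(g),v(f)\rangle,\qquad \|b(g)\|_\infty\le2p(g),\qquad \|v(f)\|_\infty\le\bar p(f)\le2\|v(f)\|_1 .$$

## 3 Model Learning Framework

### 3.1 Problem statement

The learner knows $\mathcal A$, $\mathcal O$, $H$ and $d$. It knows neither $\mathcal X$ nor $P$.

**Assumption 1 (Learning from resets).**

- **(A1)** The system has rank at most $d$.
- **(A2)** The learner holds a handle to $x_0$ and can call a simulator. Given a handle to $x$ and an action $a$, the simulator draws a fresh pair $(x',o)\sim P(\cdot\mid x,a)$ and returns $o$ and a handle to $x'$. Handles can be reused. They are serial numbers and reveal nothing about the state.

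For a POMDP, (A2) is the ability to save and restore a black-box simulation. For its history version, (A2) is the conditional sampling of [13, 16], restricted to histories that the learner has already generated. Our results cover both.

Learning takes place over $K$ rounds. In round $k$, the learner publishes a model $q_k$. An adversary, who knows the system and everything that has happened so far, chooses a policy $\pi_k$. The learner receives one trajectory $\tau_k\sim\mathbf P^{\pi_k}$ and may then call the simulator. It receives no handles with the trajectory and has no other access to $\pi_k$. The aim is to keep $\sum_k\Delta(q_k,\pi_k)$ small in polynomial time.

### 3.2 The convex optimization view

Fix a history $h=z_{1:t}$ with $p(h)>0$. The function $f\mapsto p(z_{1:s}f)$ is the occupancy measure of the subtree below $z_{1:s}$, with the policy's action probabilities factored out. It is usually exponentially small, so we rescale it. Take positive numbers $r_1,\dots,r_t$, and put $w_s=r_1\cdots r_s$ and $w_0=1$. The functions $u_s(f)=p(z_{1:s}f)/w_s$ are the unique solution of the *flow constraints*
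$$u_0=p,\qquad R_s(f):=u_{s-1}(z_sf)-r_su_s(f)=0\quad(1\le s\le t,\ f\in\mathcal Z^*).\tag{1}$$

For $\hat u\in\mathbb R^{\mathcal O}$, let $\mathsf N(\hat u)=[\hat u]_+/\|[\hat u]_+\|_1$, and let $\mathsf N(\hat u)$ be uniform if $[\hat u]_+=0$. Applied to the vector $o\mapsto u_t((a,o))$ of the exact solution, this rounding gives $p(\cdot\mid h,a)$. The next lemma treats inexact solutions. It plays the role of [14, Lemma 2].

**Lemma 2.** *Let $u_0=p$, let $u_1,\dots,u_t$ be arbitrary real functions on $\mathcal Z^*$, and define $R_s$ as in (1). For every action $a$ and every $\hat u\in\mathbb R^{\mathcal O}$,*
$$\|\mathsf N(\hat u)-p(\cdot\mid h,a)\|_\infty\le\frac1{p(h)}\sum_{o\in\mathcal O}\Big(w_t\,\big|\hat u(o)-u_t((a,o))\big|+\sum_{s=1}^tw_{s-1}\big|R_s(z_{s+1:t}(a,o))\big|\Big).$$

Thus violations add along the history, and only the constraints indexed by its own suffixes matter. The bound also contains no term that compares $r_s$ with a true probability.

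## 4 Algorithm and main result

To use (1), we must decide how large a violation is acceptable on a word of exponentially small probability. Observed trajectories provide this scale. For a trajectory $z_{1:H}$, write $z_t=(a_t,o_t)$ and $\rho_t=p(z_{1:t})$. Given $\Lambda\ge1$, call the trajectory *regular* if
$$\frac{\rho_t}{\rho_{t-1}}\ge\frac1\Lambda\quad(1\le t\le H),\qquad\quad \bar p(z_{s+1:t})\le\Lambda\frac{\rho_t}{\rho_s}\quad(0\le s\le t\le H).\tag{2}$$
The second condition says that no starting state makes a subword much more likely than its actual past did.

**Lemma 3.** *Under every policy, the trajectory is regular with probability at least $1-H(2d+|\mathcal O|)/\Lambda$.*

We estimate the probability of a word $y=y_1\cdots y_\ell$ by a standard particle filter [8] with $n$ particles. Start with $W_0=1$ and a list containing the handle to $x_0$. At step $s$, with $y_s=(a,o)$, draw $n$ handles from the list uniformly with replacement and call the simulator on each with action $a$. The new list consists of the returned handles whose observation was $o$. If there are $n_s$ of them, set $W_s=W_{s-1}n_s/n$. If the list becomes empty, all later weights are zero. The output is $\mathrm{Est}(y)=W_\ell$.

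Call $y$ *admissible with scale $C$* if
$$y=z_{1:r}\;e\;z'_{s+1:t}\;e',\qquad C=\rho_r\,\rho'_t/\rho'_s .$$
Here $z$ and $z'$ are regular trajectories with prefix probabilities $\rho$ and $\rho'$, the indices $r,t$ are below $H$, and $e,e'$ are arbitrary words of length at most one. Either trajectory piece may be empty, in which case its factor in $C$ is $1$.

**Lemma 4.** *If $y$ is admissible with scale $C$ and $n\ge4H\Lambda^6$, then*
$$\mathbf E\big[(\mathrm{Est}(y)-p(y))^2\big]\le 4H\Lambda^{10}C^2/n .$$

We now reduce (1) to finitely many variables and constraints. The learner keeps a list of *prefixes* $(g_i,\sigma_i)$ and a list of *tests* $(f_j,\nu_j)$. Each item is a word with a positive scale. Initially, the only prefix is $(g_1,\sigma_1)=(\varnothing,1)$, and the tests are $(z,1)$ for $z\in\mathcal Z$. To *store* a trajectory with estimates $c_t=\mathrm{Est}(z_{1:t})$ is to append

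- the prefixes $(z_{1:t},\,c_t)$ for $0\le t<H$, and
- the tests $(z_{s+1:t}z,\ c_t/c_s)$ for $0\le s\le t<H$ and $z\in\mathcal Z$.

Repetitions are allowed, and scales never change once appended.

The prefixes define the feature map
$$(\Phi\theta)(f)=\sum_i\theta_i\,p(g_if)/\sigma_i .$$
To *fill the table* is to compute $\mathrm{Est}(g_if_j)$ and $\mathrm{Est}(g_izf_j)$ for all $i$, $j$ and $z\in\mathcal Z$. Substituting these estimates for $p$ defines $(\hat\Phi\theta)(f_j)$ and $(\hat\Phi\theta)(zf_j)$.

The table defines a model $q$ by recursion on the length of the history, using parameters $\alpha,\lambda>0$. Given $h=z_{1:t}$, let $r_s$ be the earlier prediction $q(o_s\mid z_{1:s-1},a_s)$, rounded up to a multiple of $\alpha$. Fix $\theta_0=(1,0,\dots,0)$, so that $\Phi\theta_0=p$. Minimize over $\theta_1,\dots,\theta_t$ the surrogate loss
$$\mathcal L_h(\theta)=\sum_{s=1}^t\underbrace{\sum_j\frac{\big|(\hat\Phi\theta_{s-1})(z_sf_j)-r_s(\hat\Phi\theta_s)(f_j)\big|}{\nu_j}}_{=:V_s(\theta)}+\lambda\sum_{s=0}^t\|\theta_s\|_1 .\tag{3}$$
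This is a linear program, which we solve by a fixed deterministic method. Using its solution and the table entries of the initial tests, set
$$q(\cdot\mid h,a)=\mathsf N(\hat u),\qquad \hat u(o)=(\hat\Phi\theta_t)((a,o)).\tag{4}$$

**Algorithm 1** Flow fitting from resets.

1. Initialize the two lists and fill the table.
2. For $k=1,\dots,K$:
   1. Publish the model $q_k$ given by (3) and (4), and receive $\tau_k=z_{1:H}$.
   2. Compute $c_t=\mathrm{Est}(z_{1:t})$ for $0\le t<H$. If some $c_t$ is zero, go to the next round.
   3. Compute $\tilde p_t(o)=\mathrm{Est}(z_{1:t}(a_{t+1},o))/c_t$ for $0\le t<H$ and $o\in\mathcal O$.
   4. If $|q_k(o\mid z_{1:t},a_{t+1})-\tilde p_t(o)|>2\alpha$ for some $t$ and $o$, store $\tau_k$ and fill the table again.

For a confidence level $\delta\in(0,1)$, we use the constants
$$\Lambda=\Big\lceil\frac{3KH(2d+|\mathcal O|)}\delta\Big\rceil,\qquad \alpha=\frac1{4H\Lambda},\qquad m=(K+1)H^2|\mathcal Z|,\qquad D=\frac{522\,dHm|\mathcal O|\Lambda^2}{\alpha},$$
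$$\lambda=D^{-4},\qquad \kappa=\frac{\lambda}{4m},\qquad N_0=4(K+1)m^2|\mathcal Z|,\qquad n=\Big\lceil\frac{12H\Lambda^{10}N_0}{\delta\kappa^2}\Big\rceil .$$
Each list has at most $m$ items, and $\mathrm{Est}$ is called at most $N_0$ times.

As long as the received trajectories are regular, every word passed to $\mathrm{Est}$ is admissible by construction. Call a run *sound* if all received trajectories are regular and every call of $\mathrm{Est}$ errs by at most $\kappa$ times the corresponding scale $C$.

Progress is measured by two matrices that the learner cannot see. With $b_i=b(g_i)/\sigma_i$ and $v_j=v(f_j)/\nu_j$, let
$$\Sigma=\lambda^2I+\sum_ib_ib_i^\top,\qquad \Gamma=\lambda^2I+\sum_jv_jv_j^\top .$$

**Lemma 5.** *In a sound run, every stored trajectory multiplies $\det\Sigma\cdot\det\Gamma$ by at least $(D\lambda)^{-2}$.*

**Theorem 1.** *Let Assumption 1 hold. The running time of Algorithm 1, its number of simulator calls, and the time to evaluate each of its models are polynomial in $d$, $H$, $|\mathcal A|$, $|\mathcal O|$, $K$ and $1/\delta$. Against every adversary, with probability at least $1-\delta$, it stores at most $3d$ trajectories and*
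$$\sum_{k=1}^K\Delta(q_k,\pi_k)\le B:=5d+2\ln\frac3\delta+1 .$$

The theorem gives guarantees in both classical query models. A *teacher* accepts a model $q$ if $\Delta(q,\pi)\le\varepsilon$ for all policies $\pi$. Otherwise it picks a *counterexample*, which is a policy with $\Delta(q,\pi)>\varepsilon$, and supplies trajectories of that policy on request.

**Corollary 1.** *Let Assumption 1 hold, and let $K=\lceil B/\varepsilon\rceil$. Each of the following is achieved with probability at least $1-\delta$, in time polynomial in $d$, $H$, $|\mathcal A|$, $|\mathcal O|$, $1/\varepsilon$ and $1/\delta$.*

*(a) With a teacher, at most $3d$ counterexamples and $K$ trajectories yield a model $q$ with $\sup_\pi\Delta(q,\pi)\le\varepsilon$.*

*(b) Without a teacher, $K$ independent trajectories of any unknown policy $\pi$ yield a model $q$ with $\Delta(q,\pi)\le\varepsilon$.*

With a single action, part (b) recovers the polynomial-time learnability of low-rank distributions [16].

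Another special case is a probabilistic automaton with $d$ states that reads a word and then accepts or rejects. View it as a system that emits blanks until it reads an end marker. Its history version has rank at most $d+1$, and a simulator call needs at most one run on a chosen word. Part (b) therefore learns its acceptance probabilities from accept/reject outcomes, to mean absolute error $\varepsilon$, under any distribution on words shorter than $H$.

The roles of system and policy can also be exchanged. Let the system be an expert who is shown $a_t$ and responds with the decision $o_t$. Any environment, with or without hidden state, then acts as a policy. Assumption (A2), for the history version, means that the expert can be asked for a decision after a hypothetical history.

**Corollary 2.** *Suppose an expert has rank at most $d$, as does every stochastic controller with $d$ memory states, and acts in an arbitrary unknown environment. From $\lceil B/\varepsilon\rceil$ demonstrations and polynomially many expert queries, one can compute an apprentice in polynomial time with the following property. With probability at least $1-\delta$, its expected cost is within $\varepsilon$ of the expert's for every cost function $\mathcal Z^H\to[0,1]$. No interaction with the environment is needed.*

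Finally, a combination lock construction, of the kind used for deterministic automata in [4], shows that simulator calls cannot replace the trajectories.

**Proposition 1.** *Let $|\mathcal A|\ge2$, $|\mathcal O|\ge3$ and $H,K\ge d$. Consider any learner that makes at most $N\ge1$ simulator calls, and put $\ell=\lceil\log_{|\mathcal A|}(2N)\rceil$. There are a POMDP with at most $d$ states and a sequence of policies for which*
$$\mathbf E\sum_{k=1}^K\Delta(q_k,\pi_k)\ge\frac14\Big\lfloor\frac{d-1}{\ell+1}\Big\rfloor .$$

For $|\mathcal A|=H=K=d$ and $N\le d^{\,c}$ with $c$ fixed, this is $\Omega(d)$. Hence no polynomial-time learner improves the order of the dependence on $d$ in Theorem 1.

## References

[1] Y. Abbasi-Yadkori, P. Bartlett and A. Malek. Linear programming for large-scale Markov decision problems. *ICML*, 2014.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

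[3] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[4] J. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12, 1994.

[5] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

[6] F. Bergadano and S. Varricchio. Learning behaviors of automata from multiplicity and equivalence queries. *SIAM Journal on Computing*, 25, 1996.

[7] B. Boots, S. Siddiqi and G. Gordon. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 30, 2011.

[8] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[9] N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

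[10] N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

[11] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

[12] M. James and S. Singh. Learning and discovery of predictive state representations in dynamical systems with reset. *ICML*, 2004.

[13] S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023. arXiv:2302.14753.

[14] A. Kamoutsi, G. Banjac and J. Lygeros. Stochastic convex optimization for provably efficient apprenticeship learning. *OptRL Workshop*, 2019; arXiv, 2022.

[15] N. Littlestone. From on-line to batch learning. *COLT*, 1989.

[16] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025. arXiv:2411.07536.

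[17] Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

[18] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

[19] S. Shaw, T. Manderson, C. Kessens and N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.

[20] S. Singh, M. James and M. Rudary. Predictive state representations: a new theory for modeling dynamical systems. *UAI*, 2004.

[21] M. Tappler, B. Aichernig, G. Bacci, M. Eichlseder and K. Larsen. $L^*$-based learning of Markov decision processes. *Formal Methods*, 2019.

## A Proofs

**Proof of Lemma 1.** Let $r\le d$ be the rank. Choose $r$ words such that evaluation at them is injective on the span of the $p_x$. This identifies each $p_x$ with a vector in $[0,1]^r$. The supremum of the absolute determinant over $r$-tuples of these vectors is finite and positive. Choose $x^1,\dots,x^r$ attaining at least half of it.

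By Cramer's rule, $p_x=\sum_i\beta_i(x)p_{x^i}$ with $|\beta_i(x)|\le2$ for every $x$. If $r<d$, repeat $x^1$ with coefficient zero. This gives the bounds on $\bar p$.

Let $\mu_g(x)$ be the probability that playing the actions of $g$ from $x_0$ produces the observations of $g$ and ends in $x$. Then $\sum_x\mu_g(x)=p(g)$ and $p(gf)=\sum_x\mu_g(x)p_x(f)$. Take $b(g)=\sum_x\mu_g(x)\beta(x)$. ∎

**Proof of Lemma 2.** We first show that, for any vector $u$ and any probability vector $\mu$,
$$\|\mathsf N(u)-\mu\|_\infty\le\tfrac12\|\mathsf N(u)-\mu\|_1\le\|u-\mu\|_1 .\tag{5}$$
The first inequality holds for any two probability vectors. If $[u]_+=0$, the second holds because $\|u-\mu\|_1\ge1$. Otherwise,
$$\|\mathsf N(u)-[u]_+\|_1=\big|1-\|[u]_+\|_1\big|\le\|[u]_+-\mu\|_1\le\|u-\mu\|_1,$$
and the triangle inequality gives (5).

Fix $o$ and put $f^s=z_{s+1:t}(a,o)$, so that $f^{s-1}=z_sf^s$. Then
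$$w_{s-1}u_{s-1}(f^{s-1})-w_su_s(f^s)=w_{s-1}R_s(f^s).$$
Summing over $s$ gives
$$p(h\,(a,o))-w_tu_t((a,o))=\sum_{s=1}^tw_{s-1}R_s(f^s).$$
Divide by $p(h)$ and apply (5) with $\mu=p(\cdot\mid h,a)$ and $u=w_t\hat u/p(h)$. Since $\mathsf N(u)=\mathsf N(\hat u)$, the claim follows. ∎

**Proof of Lemma 3.** At each step, the observations of conditional probability below $1/\Lambda$ have total probability at most $|\mathcal O|/\Lambda$. So the first condition in (2) fails with probability at most $H|\mathcal O|/\Lambda$.

Fix $s<H$, and for $t\ge s$ define
$$M_t=\frac{\rho_s}{\rho_t}\sum_{i=1}^dp_{x^i}(z_{s+1:t}).$$
Given $z_{1:t}$ and $a_{t+1}=a$, the next observation is $o$ with probability $p(z_{1:t}(a,o))/\rho_t$, whatever the policy. Therefore
$$\mathbf E[M_{t+1}\mid z_{1:t},a_{t+1}=a]\le\frac{\rho_s}{\rho_t}\sum_i\sum_op_{x^i}(z_{s+1:t}(a,o))=M_t .$$
Thus $M_t$ is a nonnegative supermartingale with $M_s=d$. By Ville's maximal inequality, it ever exceeds $\Lambda/2$ with probability at most $2d/\Lambda$. Lemma 1 gives $\bar p(z_{s+1:t})\le2M_t\rho_t/\rho_s$. A union bound over $s<H$ finishes the proof, since the case $s=H$ is trivial. ∎

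**Proof of Lemma 4.** The word $y$ has length $\ell\le2H$. Give each letter taken from a regular trajectory a weight equal to its conditional probability in that trajectory. Give the letters of $e$ and $e'$ weight $1$. Let $C_t$ be the product of the first $t$ weights, so that $C_\ell=C$. By (2) and the submultiplicativity of $\bar p$,
$$C_{s-1}\le\Lambda C_s,\qquad \bar p(y_{s+1:t})\le\Lambda^2C_t/C_s .\tag{6}$$

Fix $t\le\ell$. For $s\le t$, let $U_s$ be $W_s$ times the average of $p_x(y_{s+1:t})$ over the states in the list after step $s$, with $U_s=0$ if the list is empty. Then $U_0=p(y_{1:t})$ and $U_t=W_t$.

Condition on the first $s-1$ steps, including the hidden states. Then $U_s$ is $W_{s-1}$ times an average of $n$ independent variables. Each equals $p_{x'}(y_{s+1:t})$ if the corresponding call produces the required observation and state $x'$, and equals zero otherwise. Hence $U_s$ has conditional mean $U_{s-1}$ and conditional variance at most $W_{s-1}^2\,\bar p(y_{s+1:t})^2/n$. It follows that $\mathbf EW_t=p(y_{1:t})$ and
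$$\operatorname{Var}W_t\le\frac1n\sum_{s=1}^t\mathbf E[W_{s-1}^2]\;\bar p(y_{s+1:t})^2 .$$

Put $\chi_t=\operatorname{Var}(W_t)/C_t^2$. By (6), $\mathbf E[W_{s-1}^2]\le(\Lambda^4+\chi_{s-1})C_{s-1}^2$, and so
$$\chi_t\le\frac{\Lambda^6}{n}\sum_{s=1}^t(\Lambda^4+\chi_{s-1}).$$
Since $\chi_0=0$ and $n\ge4H\Lambda^6$, induction gives $\chi_t\le2t\Lambda^{10}/n\le\Lambda^4$ for all $t\le\ell$. ∎

**Proof of Lemma 5.** We bound the optimal value of (3) in terms of $\Sigma$, and then bound the prediction error in terms of that value and $\Gamma$.

*Consequences of soundness.* We have $\kappa\le1/5$ and $3\kappa\le\alpha$. For every received trajectory, $c_t/\rho_t\in[1-\kappa,1+\kappa]$. Hence $c_t/c_s$ is within a factor $3/2$ of $\rho_t/\rho_s$, and
$$|\tilde p_t(o)-p(o\mid z_{1:t},a_{t+1})|\le\frac{2\kappa}{1-\kappa}\le\alpha .\tag{7}$$
Let $e$ be a word of length at most one. Lemma 1 and (2) give
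$$\|b(g_ie)\|_2\le3\sqrt d\,\sigma_i,\qquad \|v(ef_j)\|_2\le2\Lambda\sqrt d\,\nu_j .\tag{8}$$
The scale of the admissible word $g_ief_j$ is at most $\frac54\cdot\frac32\,\sigma_i\nu_j\le2\sigma_i\nu_j$. So for every vector $\theta$,
$$\big|(\hat\Phi\theta)(ef_j)-(\Phi\theta)(ef_j)\big|\le2\kappa\nu_j\|\theta\|_1 .\tag{9}$$

*The first error.* Let $z_{1:H}$ be stored, and let $q$, $\Sigma$, $\Gamma$ and the lists be as they were just before. By (7), there is a smallest $t<H$ such that, with $h=z_{1:t}$ and $a=a_{t+1}$,
$$\|q(\cdot\mid h,a)-p(\cdot\mid h,a)\|_\infty>\alpha .\tag{10}$$
For $1\le s\le t$, minimality gives $|r_s-\rho_s/\rho_{s-1}|\le2\alpha$. By (2), the ratio of $r_s$ to $\rho_s/\rho_{s-1}$ then differs from $1$ by at most $2\alpha\Lambda=1/(2H)$. Also $r_s\le1$, because $1/\alpha$ is an integer. Thus
$$0<r_s\le1,\qquad \tfrac12\le w_s/\rho_s\le2\qquad(s\le t).\tag{11}$$

Let $\tilde b$ and $\tilde v$ range over the scaled vectors of the prefixes and tests that this trajectory appends. Define $X,Y\ge1$ by
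$$X^2=1+\max_{\tilde b}\|\tilde b\|^2_{\Sigma^{-1}},\qquad Y^2=1+\max_{\tilde v}\|\tilde v\|^2_{\Gamma^{-1}} .$$
By the matrix determinant lemma and monotonicity of the determinant, storing multiplies $\det\Sigma$ by at least $X^2$ and $\det\Gamma$ by at least $Y^2$. It suffices to show that $XY\ge1/(D\lambda)$.

*A point with small loss.* For $1\le s\le t$, put $\eta_s=b(z_{1:s})/w_s$. Since $c_s/w_s\le3$, we have $\|\eta_s\|_{\Sigma^{-1}}\le3X$. Define
$$\theta^*_{s,i}=b_i^\top\Sigma^{-1}\eta_s,\qquad \zeta_s=\lambda^2\Sigma^{-1}\eta_s .$$
The definition of $\Sigma$ gives
$$\sum_i\theta^*_{s,i}b_i=\eta_s-\zeta_s,\qquad \|\theta_s^*\|_2^2+\lambda^{-2}\|\zeta_s\|_2^2=\|\eta_s\|_{\Sigma^{-1}}^2 .$$
Consequently,
$$(\Phi\theta^*_s)(f)=\frac{p(z_{1:s}f)}{w_s}-\langle\zeta_s,v(f)\rangle,\qquad \|\theta_s^*\|_1\le3\sqrt m\,X,\qquad\|\zeta_s\|_2\le3\lambda X .\tag{12}$$
These relations also hold for $s=0$, with $\theta_0^*=\theta_0$ and $\zeta_0=0$.

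The functions $p(z_{1:s}\,\cdot)/w_s$ satisfy (1) exactly. By (8), (11) and (12), therefore,
$$\frac{|(\Phi\theta^*_{s-1})(z_sf_j)-r_s(\Phi\theta^*_s)(f_j)|}{\nu_j}\le12\Lambda\sqrt d\,\lambda X .$$
By (9), replacing $\Phi$ with $\hat\Phi$ adds at most $12\kappa\sqrt m\,X\le3\lambda X$. There are at most $Hm$ such terms in (3), and the last sum in (3) contributes at most $3H\sqrt m\,\lambda X$. So the optimal value $L$ of (3) satisfies
$$L\le\mathcal L_h(\theta^*)\le18Hm\Lambda\sqrt d\,\lambda X .\tag{13}$$

*Violations on new tests.* Let $\theta$ be the minimizer used by the model, and put $u_s=\Phi\theta_s$. By Lemma 1, $R_s(f)=\langle\xi_s,v(f)\rangle$ for every word $f$, where
$$\xi_s=\sum_i\theta_{s-1,i}\frac{b(g_iz_s)}{\sigma_i}-r_s\sum_i\theta_{s,i}b_i .$$
Using (8), (9) and $2\kappa m=\lambda/2$, we get
$$\|\xi_s\|_\Gamma\le\lambda\|\xi_s\|_2+\sum_j|\langle\xi_s,v_j\rangle|\le V_s(\theta)+\big(3\sqrt d+\tfrac12\big)\lambda\big(\|\theta_{s-1}\|_1+\|\theta_s\|_1\big).$$
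Summing over $s$ gives
$$\sum_{s=1}^t\|\xi_s\|_\Gamma\le7\sqrt d\,L .\tag{14}$$

For each $s$ and $o$, the pair $(z_{s+1:t}(a,o),\,c_t/c_s)$ is one of the appended tests. By the Cauchy–Schwarz inequality,
$$|R_s(z_{s+1:t}(a,o))|\le\frac{c_t}{c_s}\,Y\|\xi_s\|_\Gamma\le\frac{2\rho_t}{\rho_s}\,Y\|\xi_s\|_\Gamma .$$
By (11) and (2), $w_{s-1}\le2\Lambda\rho_s$. Together with (14), this yields
$$\frac1{\rho_t}\sum_{s=1}^tw_{s-1}|R_s(z_{s+1:t}(a,o))|\le28\Lambda\sqrt d\,YL .$$
Applying (9) to the initial test $((a,o),1)$, we also have
$$\frac{w_t}{\rho_t}\,|\hat u(o)-u_t((a,o))|\le4\kappa\|\theta_t\|_1\le\lambda\|\theta_t\|_1\le L .$$

Now (10), Lemma 2 and (13) give
$$\alpha<29|\mathcal O|\Lambda\sqrt d\,YL\le522\,dHm|\mathcal O|\Lambda^2\,\lambda XY=\alpha D\lambda XY .$$
Hence $XY>1/(D\lambda)$. ∎

**Proof of Theorem 1.**

*Soundness.* Apply Lemma 3 in each round, conditionally on the past and on $\pi_k$. Some trajectory is irregular with probability at most $KH(2d+|\mathcal O|)/\Lambda\le\delta/3$.

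Each call of $\mathrm{Est}$ uses fresh randomness. If all trajectories received before the call are regular, Lemma 4 and Chebyshev's inequality bound its conditional failure probability by
$$\frac{4H\Lambda^{10}}{n\kappa^2}\le\frac{\delta}{3N_0}.$$
So the run is sound with probability at least $1-2\delta/3$.

*Number of revisions.* Consider a sound run, and let
$$\Psi=\det(\lambda^{-2}\Sigma)\,\det(\lambda^{-2}\Gamma).$$
Initially $\Psi\ge1$. By (8) and the inequality $\det A\le(\operatorname{tr}A/d)^d$ for positive definite $d\times d$ matrices, at all times
$$\Psi\le\Big(1+\frac{9m}{\lambda^2}\Big)^d\Big(1+\frac{4\Lambda^2m}{\lambda^2}\Big)^d\le\Big(\frac{50\Lambda^2m^2}{\lambda^4}\Big)^d\le D^{18d}.$$
By Lemma 5, each stored trajectory multiplies $\Psi$ by at least $(D\lambda)^{-2}=D^6$. Hence at most $3d$ trajectories are stored.

*Total error.* Call a pair $(h,a)$ *bad* in round $k$ if $\|q_k(\cdot\mid h,a)-p(\cdot\mid h,a)\|_\infty>3\alpha$. Let $I_k$ indicate that $\tau_k$ passes through a bad pair, and let $\gamma_k$ be the expectation of $I_k$ given the past and $\pi_k$. In a sound run, (7) shows that $I_k=1$ causes $\tau_k$ to be stored. Thus $\sum_kI_k\le3d$.

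We convert this count into a bound on probabilities, in the manner of [15]. Put $\omega=1-\exp(-1)>3/5$. The conditional expectation of $\exp(-I_k)$ is $1-\omega\gamma_k\le\exp(-\omega\gamma_k)$. Therefore $\exp\big(\sum_k(\omega\gamma_k-I_k)\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\omega\sum_k\gamma_k\le\sum_kI_k+\ln(3/\delta).$$
If the run is also sound, then $\sum_k\gamma_k\le5d+2\ln(3/\delta)$.

Now couple the system and $q_k$ under $\pi_k$. While their histories agree, use the same action and couple the observations maximally. At a pair that is not bad, they separate with probability at most $3\alpha|\mathcal O|/2$. Hence
$$\Delta(q_k,\pi_k)\le\gamma_k+\tfrac32H|\mathcal O|\alpha .$$
Over $K$ rounds, the last term sums to $3K|\mathcal O|/(8\Lambda)\le1$. This proves the bound $B$ with probability at least $1-\delta$.

*Running time.* The numbers $m$, $n$, $N_0$, $1/\alpha$ and $1/\lambda$ are polynomially bounded integers. There are at most $2HnN_0$ simulator calls. Every estimate is a rational in $[0,1]$ whose denominator divides $n^{2H}$. Every $r_s$ is a multiple of $\alpha$ in $[0,1]$, so bit lengths do not grow along the recursion. Each program (3) therefore has polynomial encoding length. Its minimum is attained because $\lambda>0$, and evaluating a model requires at most $H$ such programs. ∎

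**Proof of Corollary 1.** (a) Submit the initial model, and each revised model, to the teacher. Use the returned counterexample as $\pi_k$ until the next revision. If the teacher accepts, stop; for the analysis, complete the $K$ rounds with arbitrary policies.

Every round before acceptance has error greater than $\varepsilon$, and $K\varepsilon\ge B$. On the event of Theorem 1, the teacher therefore accepts before $K$ such rounds have occurred. Each counterexample is followed by a revision, so there are at most $3d$ of them.

(b) Run Algorithm 1 with $\pi_k=\pi$ in every round. Let $q_k(h)$ denote the product of the predictions of $q_k$ along $h$, and output
$$q(o\mid h,a)=\frac{\sum_kq_k(h\,(a,o))}{\sum_kq_k(h)},$$
with the uniform distribution if the denominator vanishes. The trajectory law of $q$ is the average of those of $q_1,\dots,q_K$. By convexity of total variation, $\Delta(q,\pi)\le B/K\le\varepsilon$. ∎

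**Proof of Corollary 2.** Let $\pi(\cdot\mid h)$ be the law of what the environment shows next, given the visible history $h$. This kernel is the same for all agents that act only on the visible history and private randomness. The demonstrations are independent samples of $\mathbf P^\pi$. Take as apprentice the model $q$ of Corollary 1(b). Its interaction with the environment has law $\mathbf Q^\pi$. The expectations of a $[0,1]$-valued cost under the two laws differ by at most $\Delta(q,\pi)\le\varepsilon$. ∎

**Proof of Proposition 1.** Let $J=\lfloor(d-1)/(\ell+1)\rfloor$, and assume $J\ge1$. The POMDP has a sink, a path of $J$ states starting at $x_0$, and $J$ locks of $\ell$ states each. At the $k$th state of the path, one fixed action advances along the path and another enters lock $k$.

Lock $k$ has a key in $\mathcal A^\ell$ and a bit, all chosen independently and uniformly. Playing the key advances through the lock, and its last letter emits the bit and leads to the sink. All unspecified transitions lead to the sink, and all other emissions are a blank symbol. For $k\le J$, the policy $\pi_k$ walks to lock $k$, plays its key, and then repeats a fixed action. Opening the lock takes $k+\ell\le H$ steps.

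Fix $k\le J$ and consider a modified run in which lock $k$ emits a blank in place of its bit. Until $q_k$ is published, the learner's view in this run is independent of the key and the bit of lock $k$. Each simulator call corresponds to one action sequence from $x_0$, so it opens the lock for at most one value of the key. With probability at least $1-N|\mathcal A|^{-\ell}\ge1/2$, no call opens it before $q_k$ is published. On this event, the true and modified runs produce the same $q_k$.

The event, the model from the modified run, and $\pi_k$ are jointly independent of the bit. The two values of the bit give two different deterministic trajectories under $\pi_k$, and the model assigns them total probability at most $1$. Its error, averaged over the bit, is therefore at least $1/2$ on this event. Hence $\mathbf E\,\Delta(q_k,\pi_k)\ge1/4$. Sum over $k\le J$, and fix keys and bits for which the expected sum is at least its average. ∎
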